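# Kemeny aggregation for non-stationary data streams with optimal memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much must be remembered in order to follow the consensus of a stream of rankings of $n$ items when preferences change. Borda keeps $n$ scores and is only a constant-factor approximation. Kemeny keeps $\binom n2$ pairwise margins. We determine the whole trade-off between these extremes, with no assumption on the votes or on the drift.

For deterministic algorithms that announce a lottery over rankings, $\tilde\Theta(\min\{n/\varepsilon,n^2\})$ bits are necessary and sufficient to stay within a factor $1+\varepsilon$ of the Kendall loss of every moving consensus. Our algorithm pays $O(1/\varepsilon)$ for each adjacent swap made by the consensus, whatever $n$ is. This price is optimal, whereas voting rules based on exponential forgetting pay $\Omega(1/\varepsilon^2)$. For every fixed $\varepsilon$, the guarantee is attained with the resources of Borda: $O(n)$ words and $O(n\log n)$ time per vote.

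## 1 INTRODUCTION

Rank aggregation summarizes a collection of rankings by a single one. The standard target is the Kemeny ranking, which minimizes the total number of pairwise disagreements with the votes. It is NP-hard to compute [Dwork et al., 2001], and it is defined from a table with one entry for each pair of items.

Both features are obstacles when the votes arrive as a stream. The learner has little time per vote and little memory, and the consensus may move while it is being learned. Irurozki, Pérez, Lobo and Del Ser [2019] proposed uBorda for this setting, a Borda count that discounts old votes exponentially. It needs $n$ scores and $O(n\log n)$ time per vote. They analyzed its recovery from one adjacent swap of the mode of a Mallows model. They also extended the weighting to Kemeny and to the other rules based on pairwise margins, the C2 family.

**Motivation.** This leaves a choice between the cost of Borda and the quality of Kemeny. The difference persists with unlimited data. If 60% of the votes are $abc$ and 40% are $bca$, Borda returns $bac$, with mean loss $1$, while $abc$ has mean loss $0.8$. We ask whether the quality of Kemeny can be reached at the cost of Borda on an arbitrary drifting stream, how the memory must grow with the accuracy, and whether forgetting is the right way to adapt.

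**Contributions.** We answer the three questions. Consider any sequence of rankings that has total loss $L$ on the stream and makes $V$ adjacent swaps in total.

- We give a deterministic algorithm whose lotteries have total loss at most
$$(1+\varepsilon)L+O\big((V+n^2)/\varepsilon\big),$$
on every time window of every stream. It uses $n\cdot\mathrm{poly}(1/\varepsilon)$ words and $2^{\mathrm{poly}(1/\varepsilon)}n\log n$ time per vote (Theorem 4).
- We show that the memory a deterministic algorithm must carry between votes for this guarantee is $\min\{n/\varepsilon,n^2\}$ bits, up to factors polylogarithmic in $n/\varepsilon$ (Theorems 8 and 9). The upper bound allows unrestricted computation in each update. The lower bound holds even against a fixed consensus.
- We show that the price $1/\varepsilon$ per swap is optimal. Exponential forgetting, whether combined with Borda or with exact Kemeny, cannot improve on $1/\varepsilon^2$ (Theorem 12).

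**Related work.** Yasutake et al. [2012] studied online aggregation under the Kendall loss. They compete with the best fixed ranking up to a constant factor, and they also prove hardness results. General conversions turn offline approximation algorithms into online ones [Kakade et al., 2009; Garber, 2017]. All these methods keep a vector indexed by the pairs of items. Ailon [2014] reaches $O(n\log n)$ time per vote for losses that are linear in the ranks, which the Kendall loss is not. To our knowledge, no earlier online algorithm attains ratio $1+\varepsilon$ on arbitrary streams with linear memory, even against a fixed ranking.

Offline, Kenyon-Mathieu and Schudy [2007] gave an approximation scheme. Ailon [2012] gave a randomized near-linear-time version of its decomposition, and Baweja et al. [2022] a multi-pass version for streams of tournament edges. Our subroutine in Section 5.1 follows their plan of splitting an instance until it is dense. We prove it in full because we need a deterministic version that accepts negative weights.

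Summaries for approximate Kemeny obtained from $\ell_1$ sketches [Chakrabarti et al., 2020] or from sampling [Carmel and Krauthgamer, 2025] have size $\tilde O(n/\varepsilon^2)$. Lemma 7 reduces this to $\tilde O(n/\varepsilon)$. It combines hierarchical low-rank matrices [Hackbusch, 1999] with the small trace norm of order matrices, a property used for online prediction by Hazan et al. [2012].

Our update rule is optimistic gradient descent [Chiang et al., 2012; Rakhlin and Sridharan, 2013], whose analysis for moving comparators appears in Jadbabaie et al. [2015]. We implement it with Frank–Wolfe steps [Jaggi, 2013]. The new point is that its state can be compressed with errors proportional to the loss, rather than to $n^2$. Memory bounds for unstructured experts are given by Peng and Rubinstein [2023], and Gong et al. [2025] use packings to bound the memory of matrix learners.

Section 2 fixes the setting. Section 3 presents the algorithm and Section 4 the memory bounds. Section 5 treats voting rules with weights, both as a subroutine and as a way to adapt. Section 6 concludes.

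## 2 PRELIMINARIES AND NOTATION

Let $n\ge2$, $N=\binom n2$ and $0<\varepsilon\le1$. A ranking $\sigma\in S_n$ gives rank $\sigma(i)$ to item $i$. We identify it with the vector in $\{0,1\}^N$ with entries $\mathbb I[\sigma(i)<\sigma(j)]$, $i<j$. The Kendall distance is then $d(\sigma,\pi)=\|\sigma-\pi\|^2$.

A *lottery* is a distribution over rankings. We identify it with its mean, a point in the convex hull $K$ of $S_n$. A *$k$-committee* is a list of $k$ rankings, viewed as a uniform lottery. The expected distance between independent draws from $x,z\in K$ is
$$d(x,z)=\sum_e(x_e+z_e-2x_ez_e).$$
This function is affine in each argument, is at most $N$, and obeys the triangle inequality. Moreover,
$$\|x-z\|^2=d(x,z)-\tfrac12d(x,x)-\tfrac12d(z,z)\le d(x,z).\tag{1}$$
For rankings $\sigma,\sigma'$ and any $\eta>0$,
$$[d(x,\sigma)-d(z,\sigma)]-[d(x,\sigma')-d(z,\sigma')]=2\langle x-z,\sigma'-\sigma\rangle\le\frac{\|x-z\|^2}{\eta}+\eta\,d(\sigma,\sigma').\tag{2}$$

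To *center at* a ranking $\sigma$ is to replace $x_e$ by $1-x_e$ wherever $\sigma_e=1$. This preserves $d$ and Euclidean distances, sends $\sigma$ to $0$, and gives $|x|:=\sum_ex_e=d(x,\sigma)$.

Words have $O(\log(n/\varepsilon))$ bits. We will use the following standard form of the Frank–Wolfe bound twice.

**Lemma 1.** *Let $\mathcal A$ be a finite set of vectors, let $F(z)$ be $\|z\|^2$ plus an affine function, and let $z_0\in\operatorname{conv}\mathcal A$. For $j=1,\dots,k$, let $u_j\in\mathcal A$ minimize $\langle\nabla F(z_{j-1}),\cdot\rangle$ up to an error $\nu$, and put $z_j=(u_1+\dots+u_j)/j$. If $\|u_j-z_{j-1}\|^2\le R$ for all $j$, then*
$$F(z_k)\le\min_{\operatorname{conv}\mathcal A}F+\nu+R(1+\ln k)/k.$$

*Proof.* Let $h_j=F(z_j)-\min F$. Expanding $F$ and using convexity gives $h_j\le h_{j-1}+(\nu-h_{j-1})/j+R/j^2$. Hence $jh_j\le(j-1)h_{j-1}+\nu+R/j$. Sum over $j$. ∎

### 2.1 Modeling evolving preferences: a moving consensus

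At time $t=1,2,\dots$ the learner announces a lottery $x_t$, receives a vote $\sigma_t$, and loses $d(x_t,\sigma_t)$. Lotteries are needed. A deterministic learner that names one ranking can be answered with its reverse, losing $N$ per round while some fixed ranking averages at most $N/2$.

For a time window $[r,s]$ and rankings $\pi_r,\dots,\pi_s$, put
$$L=\sum_{t=r}^sd(\pi_t,\sigma_t),\qquad V=\sum_{t=r+1}^sd(\pi_{t-1},\pi_t).$$
The learner is an *$(\varepsilon,A)$-tracker* if, for every stream, window and sequence $(\pi_t)$,
$$\sum_{t=r}^sd(x_t,\sigma_t)\le(1+\varepsilon)L+A(V+N).\tag{3}$$
We call $A$ the *price of drift*. The sequence is chosen in hindsight, so it may be the Kemeny ranking of the window, or the modes of an evolving Mallows model.

A *deterministic algorithm with memory $S$* has at most $2^S$ states. The state determines the announced lottery. The state and the new vote determine the next state. Thus memory counts everything carried from one vote to the next, but not the scratch space of an update.

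## 3 COMMITTEES FOR STREAMING DATA

The algorithm keeps a committee whose size does not depend on $n$. After each vote it elects a new committee, which is close to the old one and leans toward the vote. The members are elected one at a time, and those already elected vote with negative weight. We therefore need Kemeny aggregation with signed weights. The next lemma is proved in Section 5.1.

**Lemma 2.** *Let $\tau_1,\dots,\tau_m\in S_n$ have real weights $c_a$ with $\sum_ac_a=1$ and $\sum_a|c_a|\le W$. Put*
$$f(y)=\sum_ac_a\,d(y,\tau_a),\qquad D=\sum_ad(\tau_a,\tau_1).$$
*For $0<\delta\le1$, a deterministic algorithm finds $y\in S_n$ with $f(y)\le\min_{S_n}f+\delta D$. It uses $2^{\mathrm{poly}(m,W,1/\delta)}n\log n$ arithmetic operations and stores $n\cdot\mathrm{poly}(m,W,1/\delta)$ numbers.*

### 3.1 Updating a committee

**Lemma 3.** *Let $1/\eta$ be a positive integer. For a suitable $k=O(\eta^{-6})$, a deterministic procedure maps each $k$-committee $y$ and ranking $\sigma$ to a $k$-committee $z=\mathrm{Step}(y,\sigma)$ such that, for all $u\in K$,*
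$$\eta d(z,\sigma)+\|z-y\|^2+\|u-z\|^2\le\eta d(u,\sigma)+\|u-y\|^2+\eta^2\big(d(y,\sigma)+d(u,\sigma)\big).\tag{4}$$
*It uses $2^{\mathrm{poly}(1/\eta)}n\log n$ operations and stores $n\cdot\mathrm{poly}(1/\eta)$ numbers.*

*Proof.* Center at $\sigma$. Put $s=|y|$, $\xi=\eta^2/4$ and $F(z)=\eta|z|+\|z-y\|^2$. Run the iteration of Lemma 1 over $S_n$, starting at $z_0=\sigma$. Up to a constant, the function of $u$ to be minimized in round $j$ is
$$\eta\,d(u,\sigma)+d(u,y)-d(u,z_{j-1}).$$
After division by $\eta$, this is an instance of Lemma 2 with $\tau_1=\sigma$, $m\le2k+1$ and $W=3/\eta$. Solve it with $\delta=\xi^2/(8k)$.

We show by induction that $|u_j|\le3s/\eta$. If this holds for the earlier rounds, then $D\le4ks/\eta$, so the error in round $j$ is at most $\eta\delta D\le\xi^2s/2$. Now
$$\langle\nabla F(z_{j-1}),u\rangle=\eta|u|+2\langle z_{j-1}-y,u\rangle\ge\eta|u|-2s,$$
and the left side vanishes at $u=\sigma$. This proves the claim.

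Lemma 1 therefore applies with $\nu=\xi^2s/2$ and $R=6s/\eta$. Choose $k$ with $(1+\ln k)/k\le\eta^5/192$. Then $z=z_k$ satisfies $F(z)\le F(z^*)+\xi^2s$, where $z^*$ minimizes $F$ on $K$.

Every $u\in K$ satisfies $F(u)\ge F(z^*)+\|u-z^*\|^2$. Hence $\|z-z^*\|\le\xi\sqrt s$ and, by (1), $\|u-z^*\|^2\le F(u)\le s+2|u|$. It follows that
$$F(z)+\|u-z\|^2\le F(u)+2\xi^2s+2\xi\sqrt{s(s+2|u|)}\le F(u)+4\xi(s+|u|),$$
which is (4). ∎

### 3.2 Loss under arbitrary drift

**Algorithm Committee($\eta$).** Start from any $k$-committee $y_0$ and any ranking $\sigma_0$. At time $t$:

1. Announce $x_t=\mathrm{Step}(y_{t-1},\sigma_{t-1})$.
2. Receive $\sigma_t$ and compute $z_t=\mathrm{Step}(y_{t-1},\sigma_t)$.
3. Set $y_t=z_t$.

In Section 4 we will compress the state periodically, so we analyze a more permissive version. Call two lotteries $y,z$ *similar* if $d(y,\pi)$ and $d(z,\pi)$ are within a factor $1+\eta$ of each other for every $\pi\in S_n$. Call the multiples of $1/\eta$ *checkpoints*. At a checkpoint, we allow $y_t$ to be any $k$-committee similar to $z_t$.

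**Theorem 4.** *There is an absolute constant $C$ such that, for $\eta=1/\lceil C/\varepsilon\rceil$, Committee($\eta$) is an $(\varepsilon,O(1/\varepsilon))$-tracker, whatever replacements are made at checkpoints. Without replacements, it takes $2^{\mathrm{poly}(1/\varepsilon)}n\log n$ time per vote and uses $n\cdot\mathrm{poly}(1/\varepsilon)$ words, scratch space included.*

*Proof.* The resource bounds follow from Lemma 3, since all numbers involved are rationals of $O(\log(n/\varepsilon))$ bits.

Renumber the window as $1,\dots,T$. We assume nothing about $y_0$ and $\sigma_0$, and all implied constants are absolute. Write $\ell_t=d(\pi_t,\sigma_t)$, $a_t=d(z_t,\pi_t)$ and $v_t=d(\pi_{t-1},\pi_t)$, with $v_1=0$. Let
$$U=\sum_td(z_t,\sigma_t)+L+V+N.$$
We have $\sum_td(\sigma_{t-1},\sigma_t)\le N+2L+V$ and $\sum_td(y_{t-1},\sigma_{t-1})\le2U$. By the triangle inequality, the distance $d$ between any two of $\sigma_{t-1},\sigma_t,y_{t-1},z_t,\pi_t$ sums over $t$ to $O(U)$.

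*The cost of replacements.* Let $y$ be similar to $z$. Averaging the definition twice gives $d(y,y)\ge(1-2\eta)d(z,z)$. Since $d(z,z)\le2d(z,\pi)$, Equation (1) yields
$$\|\pi-y\|^2\le\|\pi-z\|^2+3\eta\,d(z,\pi).\tag{5}$$

We must show that $a_t$ cannot be unusually large at checkpoints. For $z=\mathrm{Step}(y,\sigma)$, inequality (4) with $u=y$ gives
$$d(z,\sigma)-d(y,\sigma)+2\|z-y\|^2/\eta\le2\eta\,d(y,\sigma).$$
By (2), $d(z,\pi)-d(y,\pi)\le2\eta d(y,\sigma)+\eta d(\sigma,\pi)$. So, if $t\ge2$ and $t-1$ is not a checkpoint,
$$a_t\le(1+2\eta)(a_{t-1}+v_t)+3\eta\ell_t.$$
Let $t$ be a checkpoint other than the first one in the window, and let $J$ consist of the $1/\eta$ times ending at $t$. Iterate the last inequality from each starting point in $J$, and average. This gives
$$a_t\le e^2\sum_{j\in J}(\eta a_j+v_j+3\eta\ell_j).$$
The sum of $a_t$ over all checkpoints is therefore $O(N+V+\eta U)$.

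By (1), $\|\pi_t-y\|^2\le\|\pi_{t-1}-y\|^2+v_t$ for $t\ge2$ and every lottery $y$. Telescoping and using (5),
$$\sum_t\big(\|\pi_t-y_{t-1}\|^2-\|\pi_t-z_t\|^2\big)\le O(N+V+\eta^2U).\tag{6}$$

*The loss of $z_t$.* Apply (4) to $z_t$ with $u=\pi_t$, sum over $t$, and use (6):
$$\sum_t\Big(d(z_t,\sigma_t)+\frac{\|z_t-y_{t-1}\|^2}{\eta}\Big)\le L+O\Big(\eta U+\frac{V+N}{\eta}\Big).\tag{7}$$
For $\eta$ below an absolute constant, this implies $U=O(L+(V+N)/\eta)$.

*The loss of $x_t$.* Apply (4) to $x_t$ with $u=z_t$, and then (2) with $\sigma=\sigma_t$ and $\sigma'=\sigma_{t-1}$. We obtain
$$d(x_t,\sigma_t)\le d(z_t,\sigma_t)+\frac{\|z_t-y_{t-1}\|^2}{\eta}+\eta\big[d(y_{t-1},\sigma_{t-1})+d(z_t,\sigma_{t-1})+d(\sigma_t,\sigma_{t-1})\big].$$
Summing and using (7) gives $\sum_td(x_t,\sigma_t)\le(1+O(\eta))L+O((V+N)/\eta)$. A large enough $C$ gives (3). ∎

With $V=0$, the theorem bounds the recovery time. On any window of at least $1/\varepsilon^2$ votes, the mean loss exceeds that of the window's Kemeny ranking by $O(\varepsilon N)$, regardless of earlier drifts.

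The running time cannot be made polynomial in both $n$ and $1/\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, take an election with $v$ votes, feed the tracker independent draws from it, and set $\varepsilon=1/(4vN)$ and $T\ge4vAN$. A draw from the lottery of a random round is then an exact Kemeny ranking with probability at least $1/2$.

### 3.3 Returning the current modal ranking

The guarantee also bounds the estimation error in probabilistic models, without knowledge of the model.

**Corollary 5.** *Fix $\pi_1,\dots,\pi_T$. Suppose that, given the past, $\sigma_t$ orders each pair as $\pi_t$ does with probability at least $(1+\gamma)/2$, where $\gamma>0$. Then*
$$\sum_t\mathbb E\,d(x_t,\pi_t)\le\frac1\gamma\Big(\varepsilon\,\mathbb EL+O\Big(\frac{V+N}{\varepsilon}\Big)\Big).$$

*Proof.* Center at $\pi_t$. Then $d(x_t,\sigma_t)-d(\pi_t,\sigma_t)=\langle x_t,\mathbf 1-2\sigma_t\rangle$, whose conditional expectation is at least $\gamma|x_t|$. Take expectations in (3). ∎

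An evolving Mallows model with concentrations at least $\theta$ satisfies the hypothesis with $\gamma=\tanh(\theta/2)$, because exchanging a discordant pair of items lowers the distance to the mode by at least one. Its drifts may have any size and any timing.

## 4 MEMORY COMPLEXITY

### 4.1 Memory sufficient for tracking

We first summarize all $n!$ Kemeny scores of an election in about $n/\varepsilon$ bits. Let $g=\lceil\log_2n\rceil$, and let $\|\cdot\|_*$ denote the sum of the singular values.

**Lemma 6.** *Let $\pi\in S_n$, and let $M$ be the matrix $\mathbb I[\pi(i)>\pi(j)]$ restricted to any sets of rows and columns. If $M$ has $a$ ones, then $\|M\|_*\le\sqrt{2g^3a}$.*

*Proof.* Consider first any $r\times c$ matrix of this form. Write the numbers $\pi(i)-1$ with $g$ bits, and classify the ones by the first bit at which the two numbers differ. Each class consists of all-one rectangles, one for each common prefix, with disjoint row sets and disjoint column sets. By Cauchy–Schwarz, each class has trace norm at most $\sqrt{rc}$. The matrix thus has trace norm at most $g\sqrt{rc}$.

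Now, for $0\le j<g$, group the rows of $M$ whose number of ones lies in $[2^j,2^{j+1})$. Suppose group $j$ has $r_j$ rows and $a_j$ ones. The supports of the rows are nested, so the group occupies fewer than $2^{j+1}$ columns, and $r_j2^{j+1}\le2a_j$. Hence $\|M\|_*\le g\sum_j\sqrt{2a_j}\le\sqrt{2g^3a}$. ∎

**Lemma 7.** *Let $0<\eta\le1$. Every $k$-committee $x$ has a sketch of $O(n\eta^{-1}g^4\log(nk/\eta))$ bits that determines $d(x,\pi)$ with relative error at most $\eta/3$, for all $\pi\in S_n$. In particular, committees with the same sketch are similar.*

*Proof.* Store a Kemeny ranking $\kappa$ of $x$ and its score $s=d(x,\kappa)$. If $s=0$ this determines $x$. Otherwise $s\ge1/k$. Center at $\kappa$. For every $\pi$,
$$d(x,\pi)=s+|\pi|-2\langle x,\pi\rangle,\qquad s\le d(x,\pi),\qquad|\pi|\le2d(x,\pi).$$

List the items in the order $\kappa$ and halve the list recursively. Each split defines a block $B$ of pairs, with rows in its left half and columns in its right half. The blocks partition the pairs. Lemma 6 applies to the restriction $\pi_B$ of any ranking. By averaging and concavity, also $\|x_B\|_*\le\sqrt{2g^3|x_B|}$.

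Let $\tilde x_B$ keep the top $r=\lceil36g^3/\eta\rceil$ singular components of $x_B$. The operator norm of $x_B-\tilde x_B$ is at most $\|x_B\|_*/r$. By trace duality and Cauchy–Schwarz,
$$2|\langle x-\tilde x,\pi\rangle|\le\frac{4g^3}{r}\sum_B\sqrt{|x_B||\pi_B|}\le\frac{4g^3}{r}\sqrt{s|\pi|}\le\frac\eta6\,d(x,\pi).$$

The factors of the matrices $\tilde x_B$ contain at most $rng$ numbers, each of magnitude at most $n$. Round them to $O(\log(nk/\eta))$ bits, so that the entries of $\tilde x$ change by at most $\eta/(12k)$ in total. This changes the estimate $s+|\pi|-2\langle\tilde x,\pi\rangle$ by at most $\eta s/6$. Finally, $(1+\eta/3)/(1-\eta/3)\le1+\eta$. ∎

Compressing after every vote would be too inaccurate. Theorem 4 allows one compression every $1/\eta$ votes, and that many votes fit in the same space as the sketch.

**Theorem 8.** *There is a deterministic $(\varepsilon,O(1/\varepsilon))$-tracker with memory*
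$$O\big(\min\{n/\varepsilon,n^2\}\log^5(n/\varepsilon)\big).$$

*Proof.* Run Committee($\eta$) as in Theorem 4. At each checkpoint, let $y_t$ be the lexicographically first $k$-committee with the same sketch as $z_t$. Store this sketch, the vote $\sigma_t$, and the fewer than $1/\eta$ votes received since. All committees up to the next checkpoint can be recomputed from these data. They take $O(n\varepsilon^{-1}\log^5(n/\varepsilon))$ bits.

For the other bound, store the last vote and the mean vector of $z_t$, whose $N$ entries are multiples of $1/k$. Let $y_t$ be the first $k$-committee with this mean. The proof of Theorem 4 depends only on means, so it still applies. ∎

### 4.2 Memory necessary for tracking

The lower bound has two steps. A good learner must be able to announce an approximation of every lottery, and there are many lotteries that no single approximation can cover.

**Theorem 9.** *Suppose that a deterministic algorithm with memory $S$ satisfies*
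$$\sum_{t\le T}d(x_t,\sigma_t)\le(1+\varepsilon)\min_{\pi\in S_n}\sum_{t\le T}d(\pi,\sigma_t)+o(T)$$
*on every infinite stream. Then $S\ge\log_2n!$ and $S=\Omega(\min\{n/\varepsilon,n^2\})$.*

*Proof.* On the constant stream $\pi,\pi,\dots$, some announced lottery $x$ has $d(x,\pi)<1/2$. No lottery has this property for two distinct rankings, so $S\ge\log_2n!$. This also gives the second bound when $\varepsilon>1/512$. Assume now that $\varepsilon\le1/512$.

*Every lottery is approximated.* We claim that for each $X\in K$, some state announces a lottery $x$ with $d(x,\sigma)\le d(X,\sigma)+2\varepsilon N$ for all $\sigma$. Otherwise, answer each state with a violating vote. The learner then loses at least $2\varepsilon NT$ more than $X$, and hence at least that much more than the best ranking. The hypothesis allows an excess of only $\varepsilon NT+o(T)$.

Reversing $\sigma$ turns $d(\cdot,\sigma)$ into $N-d(\cdot,\sigma)$, so the claim holds with both signs. Averaging over $\sigma$,
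$$|d(x,Z)-d(X,Z)|\le2\varepsilon N\quad\text{for all }Z\in K.\tag{8}$$
We say that this state *serves* $X$.

*A family of lotteries.* Let $m$ be the largest power of two with $2m\le n$, so that $N<8m^2$. Let $I$ be the first $m$ items and $J$ the next $m$. Signs $u\in\{\pm1\}^I$ and $v\in\{\pm1\}^J$ split them into groups $I_\pm$ and $J_\pm$. Let $Z(u,v)$ be the uniform lottery on the two rankings
$$I_+\,J_+\,I_-\,J_-\qquad\text{and}\qquad I_-\,J_-\,I_+\,J_+.$$
Each group is listed in increasing order in the first ranking and in decreasing order in the second. The remaining items come last, in increasing order. Every pair inside $I$ or inside $J$ then has coordinate $1/2$, and
$$Z(u,v)_{ij}=(3+u_iv_j)/4\qquad(i\in I,\ j\in J).$$

Put $r=\min\{m,\lfloor1/(512\varepsilon)\rfloor\}$, and let $h_1,\dots,h_r$ be distinct rows of a Hadamard matrix of order $m$. For an $r\times m$ sign matrix $U$ with rows $u_a$, define
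$$X_U=\frac1r\sum_{a=1}^rZ(u_a,h_a).$$
The $h_a$ are orthogonal, so for every sign vector $w$,
$$d\big(X_U,Z(-w,h_a)\big)-d\big(X_U,Z(w,h_a)\big)=\frac14\langle w,\mathbf 1\rangle\langle h_a,\mathbf 1\rangle+\frac{m}{4r}\langle w,u_a\rangle.$$

Suppose one state serves both $X_U$ and $X_{U'}$. Taking $w=u_a$ and using (8) four times gives $\frac m{4r}\langle u_a,u_a-u'_a\rangle\le8\varepsilon N$. So $u_a$ and $u'_a$ differ in at most $16\varepsilon Nr/m\le m/4$ places, for each $a$.

The matrices served by one state therefore lie in a Hamming ball of radius $rm/4$, which has at most $2^{0.82rm}$ points. All $2^{rm}$ matrices are served, so $S\ge0.18\,rm=\Omega(\min\{n/\varepsilon,n^2\})$. ∎

Thus the two classical summaries are the endpoints of one trade-off. For fixed $\varepsilon$, the $O(n\log n)$ bits of Theorem 4 are optimal up to a constant factor. For $\varepsilon\le1/n$, a memory of the order of the table of pairwise margins is unavoidable.

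## 5 VOTING RULES WITH WEIGHTS

### 5.1 Kemeny aggregation with signed weights

We now prove Lemma 2, in its notation. We need two intermediate results. The first handles instances with many disagreements by guessing a coarse description of the optimum, in the manner of Frieze and Kannan [1999].

**Lemma 10.** *For $0<\beta\le1$, a ranking $y$ with $f(y)\le\min f+\beta n^2$ can be found deterministically in $2^{\mathrm{poly}(m,W,1/\beta)}n\log n$ operations, storing $n\cdot\mathrm{poly}(m,W,1/\beta)$ numbers.*

*Proof.* Let $q=\lceil5W/\beta\rceil$ and $\zeta=1/(4mq^2)$. If $n<2m/\zeta^2$, try all rankings. Otherwise, call $\lceil q\tau(i)/n\rceil$ the *level* of $i$ in $\tau$. Each level holds at most $2n/q$ items.

For a labelling $b:[n]\to[q]$, let $P(b)_{a,l,j}$ be the fraction of items with label $l$ and with level $j$ in $\tau_a$. Thus $P(b)=\frac1n\sum_ie_i(b(i))$, where each $e_i(l)$ is a zero-one vector with $m$ ones. Let $b^*$ label the items by their levels in an optimal ranking $y^*$.

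We claim that if $\|P(b)-P(b^*)\|_1\le1/q$, then sorting by $b$ gives a suitable $y$. Define
$$Q_a(P)=\sum_{l<l',\ j>j'}P_{a,l,j}P_{a,l',j'}.$$
Each label of $b$ holds at most $3n/q$ items, so at most $2.5n^2/q$ pairs share a label or a level in $\tau_a$. Hence $d(y,\tau_a)/n^2-Q_a(P(b))\in[0,2.5/q]$, and likewise for $y^*$ and $b^*$. The two values of $Q_a$ differ by at most $2/q$. So $|d(y,\tau_a)-d(y^*,\tau_a)|\le5n^2/q$ for all $a$, which proves the claim.

To find $b$, enumerate a grid in $[0,1]^{mq^2}$ of mesh $\zeta/(mq)$. Some grid point $G$ is within Euclidean distance $\zeta$ of $P(b^*)$. For each $G$, apply Lemma 1 to $\|\cdot-G\|^2$ over the vectors $P(b)$, with $R=2m$. The linear minimization is done exactly, item by item. For the good $G$, after $\mathrm{poly}(m,q)$ rounds we have a point $\bar P=\frac1n\sum_i\bar e_i$ within $2\zeta$ of $G$, where each $\bar e_i$ is a convex combination of the $e_i(l)$.

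Now label the items in turn. Choose $b(i)$ so that $e_i(b(i))-\bar e_i$ has nonpositive inner product with the sum of the earlier differences. The squared norm of this sum grows by at most $2m$ per item, so $\|P(b)-\bar P\|\le\sqrt{2m/n}\le\zeta$. For the good $G$ we get $\|P(b)-P(b^*)\|_1\le4\zeta q\sqrt m\le1/q$. Evaluate $f$ on each candidate by counting inversions, and return the best. ∎

The second result shows that a few items can be placed using their ranks alone.

**Lemma 11.** *Let $y',\tau'$ be obtained from rankings $y,\tau$ by deleting a set $H$ of $h$ items. Then*
$$\Big|d(y,\tau)-d(y',\tau')-\sum_{i\in H}|y(i)-\tau(i)|\Big|\le2h\sqrt{d(y,\tau)}+h^2.$$

*Proof.* Fix $i$. Suppose that $p$ items precede $i$ in $y$ only, and $p'$ items precede it in $\tau$ only. Then $i$ lies in $p+p'$ discordant pairs, and $|p-p'|=|y(i)-\tau(i)|$. An item of the first kind is discordant with each item of the second kind, so $\min(p,p')\le\sqrt{d(y,\tau)}$. Sum over $H$. At most $h^2$ pairs are counted twice. ∎

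*Proof of Lemma 2.* Call a pair *contested* if the $\tau_a$ do not all agree on it. There are at most $D$ such pairs. Ordering a pair against $\tau_1$ adds $1$ to $f$ if it is uncontested, and changes $f$ by at most $W$ otherwise. Comparing $y$ with $\tau_1$ therefore shows that
$$f(y)\le\min f+D\quad\Longrightarrow\quad d(y,\tau_a)\le(W+2)D\le3WD\ \text{ for all }a.\tag{9}$$

*The recursion.* Put $\alpha=\delta/(4000W^2)$. Each call receives a subset of the items, with ranks renumbered, and $n,f,D$ refer to that subset. Name the items so that $\tau_1(i)=i$. Compute $\Phi=\sum_{a,i}|\tau_a(i)-i|$. By the inequality of Diaconis and Graham [1977], the total displacement between two rankings lies between their Kendall distance and twice that distance. So $D\le\Phi\le2D$.

If $\Phi=0$, return $\tau_1$, which is optimal. If $\Phi>\alpha^8n^2$, use Lemma 10 with $\beta=\alpha^9/2$, whose error is at most $\alpha D$. These calls are the leaves.

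Otherwise the call is *sparse*. Put $\lambda=(\Phi/n^2)^{1/4}\le\alpha^2$, and note that $n\ge\alpha^{-4}$ and $\lambda n\ge1$. Let $r_i=\max_a|\tau_a(i)-i|$. Call $i$ *heavy* if $r_i>\lambda n$, and *light* otherwise. The set $H$ of heavy items has size $h\le\Phi/(\lambda n)=\lambda^3n$.

A contested pair $i<j$ satisfies $j-i<r_i+r_j$. Charge it to an endpoint with the larger $r$. The number of contested pairs of light items with $i\le c<j$ is then at most
$$X(c)=2\sum_{v:\,|v-c|\le2\lambda n}r_v.$$
We have $\sum_cX(c)\le10\lambda n\Phi$, and $[n/3,2n/3]$ contains at least $n/4$ integers. Choose one of them with $X(c)\le40\lambda\Phi$.

Recurse on the light items $i\le c$ and on the light items $i>c$, and concatenate the answers into $y'$. The two subproblems satisfy
$$n/4\le n_1,n_2\le2n/3,\qquad n_1^2+n_2^2\le\tfrac59n^2,\qquad D_1+D_2\le D.$$

For each heavy $i$, find a minimizer $p_i$ of $\varphi_i(p)=\sum_ac_a|p-\tau_a(i)|$. This function is piecewise linear and tends to $+\infty$ in both directions, so one of the ranks $\tau_a(i)$ is a minimizer. Give $i$ the key $p_i$, give each light item its rank in $y'$ as key, and sort by key. Return the resulting ranking $y$. It satisfies $|y(i)-p_i|\le h$ for $i\in H$.

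Using prefix sums and counting sort, a sparse call takes $O(m^2n)$ operations outside its children. The depth is $O(\log n)$, and the leaves have disjoint item sets. This gives the resource bounds.

*The error of one sparse call.* We prove by induction that the error $\mathrm{err}=f(y)-\min f$ is at most $\delta D$. Let $y^*$ be optimal. Apply (9) to both children, and note that $y'$ orders the pairs across the cut as $\tau_1$ does. This gives
$$d(y,\tau_a)\le3W(D_1+D_2)+D+hn\le5W\lambda^3n^2.$$
By (9), the same final bound holds for $y^*$.

Put $E=W^2\lambda^{9/2}n^2=W^2\sqrt\lambda\,\Phi$. By Lemma 11, $f(y)$ is within $6E$ of the cost of $y$ on the light items plus $\sum_{i\in H}\varphi_i(y(i))$. The same holds for $y^*$. We compare the two parts.

- Each $\varphi_i$ is $W$-Lipschitz, so the heavy part of $y$ exceeds that of $y^*$ by at most $Wh^2\le E$.
- On light pairs across the cut, $y^*$ can gain only where the pair is contested. It gains at most $WX(c)\le40E$ there. Within the two sides it gains at most $\mathrm{err}_1+\mathrm{err}_2$.

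Let $\psi=D^{9/8}n^{-1/4}$, so that $E\le2^{9/8}W^2\psi$. Then
$$\mathrm{err}\le\mathrm{err}_1+\mathrm{err}_2+53E\le\mathrm{err}_1+\mathrm{err}_2+120W^2\psi.\tag{10}$$

*Summing the errors.* In a sparse call, $(D/n^2)^{1/8}\le\alpha$, and each child has $\psi_j\le2\alpha D_j$. Hölder's inequality gives
$$(D_1+D_2)^{9/8}\le(\psi_1+\psi_2)(n_1^2+n_2^2)^{1/8}\le0.93\,(\psi_1+\psi_2)\,n^{1/4}.$$
By the mean value theorem,
$$\psi\le0.93\,(\psi_1+\psi_2)+2\alpha(D-D_1-D_2).$$
Let $\Psi$ be the sum of $\psi$ over the present call and all sparse calls below it. The differences $D-D_1-D_2$ at these calls and the values of $D$ at the leaves add up to the present $D$. Summing the last inequality gives $\Psi\le0.93\Psi+2\alpha D$, so $\Psi\le30\alpha D$. By (10), the total error is at most $3600W^2\alpha D+\alpha D\le\delta D$. ∎

### 5.2 Optimal price of drift

Finally, we compare committees with forgetting. Fix rankings $\tau_+$ and $\tau_-$ that differ on one adjacent pair. Encode a stream of these two votes by signs $\xi_t$. With forgetting factor $\rho\in[0,1]$, the weighted margin of the pair is $M_t=\sum_{s\le t}\rho^{t-s}\xi_s$.

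We call a learner a *$\rho$-forgetting rule* if, on such streams, $x_{t+1}$ orders the pair against the sign of $M_t$ with probability at most $1/2$ whenever $M_t\ne0$. This covers uBorda and the discounted versions of Kemeny, Copeland and ranked pairs. It also covers every randomized smoothing of them that does not favor the weighted minority.

**Theorem 12.** *Let $\varepsilon\le1/4$. Every $(\varepsilon,A)$-tracker has $A\ge1/(64\varepsilon)$, even with unlimited memory and with internal randomization, in which case (3) is read in expectation. If the tracker is a $\rho$-forgetting rule for some $\rho$, then $A=\Omega(1/\varepsilon^2)$.*

*Proof.* Let the signs be independent and fair, so that any learner loses at least $1/2$ per round in expectation. Compare it with the sequence that follows the majority in each block of $m$ rounds. A sum of $m$ fair signs has mean absolute value at least $\sqrt m/2$. The comparator thus loses at most $m/2-\sqrt m/4$ per block in expectation, and it makes at most one swap per block. As the number of blocks grows, (3) gives $A\ge\sqrt m/4-\varepsilon m/2$. Taking $\sqrt m=\lfloor1/(4\varepsilon)\rfloor$ proves the first claim.

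Now consider a forgetting rule. If $\rho=1$, then $t$ positive votes followed by $t$ negative ones cost at least $t/2$, with $L=0$ and $V=1$. So no finite $A$ works. Let $\rho<1$ and $B=1/(1-\rho)$.

*Accuracy requires a large $B$.* Draw fair signs, and overwrite each with $+1$ independently with probability $\beta=1/(128\sqrt B)$. Then $M_t=M'_t+R_t$, where $M'_t$ is the margin of the fair signs, $R_t\ge0$ and $\mathbb ER_t\le\beta B$.

For large $t$, the variance of $M'_t$ is at least $B/4$, and its fourth moment is at most three times its squared variance. By symmetry and the Paley–Zygmund inequality, $\Pr(M'_t\le-\sqrt B/4)\ge3/32$. By Markov's inequality, $\Pr(R_t\ge\sqrt B/4)\le1/32$. Hence $\Pr(M_t<0)\ge1/16$.

The learner's expected loss per round therefore exceeds that of $\tau_+$ by at least $\beta/32$. Since $\tau_+$ loses at most $1/2$ per round in expectation, (3) forces $\beta\le16\varepsilon$. Thus $B\ge(2048\varepsilon)^{-2}$.

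*A large $B$ makes drifts expensive.* Alternate runs of $\lceil2B\rceil$ equal votes. At the end of a run, $M_t$ has the sign of that run and magnitude at least $B(1-2e^{-2})>B/2$. One vote changes $M_t$ by at most $2$. After each switch, the learner therefore loses at least $1/2$ per round for at least $B/4$ rounds. The comparator $\pi_t=\sigma_t$ has $L=0$ and makes one swap per run. As the number of runs grows, (3) gives $A\ge B/8=\Omega(1/\varepsilon^2)$. ∎

## 6 CONCLUSIONS

We have shown that a moving Kemeny consensus can be tracked to any fixed accuracy with the asymptotic time and space of Borda, on arbitrary streams. For deterministic algorithms, accuracy $\varepsilon$ costs $\tilde\Theta(\min\{n/\varepsilon,n^2\})$ bits of memory. Each unit of drift costs $\Theta(1/\varepsilon)$, and one algorithm attains both bounds. No choice of forgetting factor reaches this price of drift.

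Three questions remain open. The tracker of Theorem 8 decodes its state by exhaustive search, and we do not know whether its memory bound can also hold for scratch space. Theorem 9 does not cover algorithms with hidden random states, which might need less memory on streams fixed in advance. Finally, the constants in Theorem 4 are far too large for direct use, and it would be useful to test small committees with a heuristic in place of Lemma 2.

## References

- N. Ailon (2012). An active learning algorithm for ranking from pairwise preferences with an almost optimal query complexity. *JMLR*; arXiv:1011.0108.
- N. Ailon (2014). Improved bounds for online learning over the permutahedron and other ranking polytopes. *AISTATS*.
- A. Baweja, J. Jia, D. P. Woodruff (2022). An efficient semi-streaming PTAS for tournament feedback arc set with few passes. *ITCS*; arXiv:2107.07141.
- A. Carmel, R. Krauthgamer (2025). Stable coresets: unleashing the power of uniform sampling. arXiv:2509.22189.
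- A. Chakrabarti, P. Ghosh, A. McGregor, S. Vorotnikova (2020). Vertex ordering problems in directed graph streams. *SODA*.
- C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, S. Zhu (2012). Online optimization with gradual variations. *COLT*.
- P. Diaconis, R. L. Graham (1977). Spearman's footrule as a measure of disarray. *JRSS B*.
- C. Dwork, R. Kumar, M. Naor, D. Sivakumar (2001). Rank aggregation methods for the web. *WWW*.
- A. Frieze, R. Kannan (1999). Quick approximation to matrices and applications. *Combinatorica*.
- D. Garber (2017). Efficient online linear optimization with approximation algorithms. *NeurIPS*; arXiv:1709.03093.
- W. Gong, T. Li, X. Wang, Z. Zhang (2025). Instance-optimal matrix multiplicative weight update and its quantum applications. arXiv:2509.08911.
- W. Hackbusch (1999). A sparse matrix arithmetic based on H-matrices, Part I. *Computing*.
- E. Hazan, S. Kale, S. Shalev-Shwartz (2012). Near-optimal algorithms for online matrix prediction. *COLT*.
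- E. Irurozki, A. Pérez, J. Lobo, J. Del Ser (2019). Rank aggregation for non-stationary data streams. arXiv:1910.08795.
- A. Jadbabaie, A. Rakhlin, S. Shahrampour, K. Sridharan (2015). Online optimization: competing with dynamic comparators. *AISTATS*.
- M. Jaggi (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*.
- S. Kakade, A. T. Kalai, K. Ligett (2009). Playing games with approximation algorithms. *SIAM Journal on Computing*.
- C. Kenyon-Mathieu, W. Schudy (2007). How to rank with few errors. *STOC*.
- B. Peng, A. Rubinstein (2023). Near optimal memory-regret tradeoff for online learning. *FOCS*; arXiv:2303.01673.
- A. Rakhlin, K. Sridharan (2013). Online learning with predictable sequences. *COLT*.
- S. Yasutake, K. Hatano, E. Takimoto, M. Takeda (2012). Online rank aggregation. *ACML*, PMLR 25:539–553.
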